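# ON THE COMPLEXITY OF GLOBAL OPTIMIZATION FOR NONCONVEX TRACKING PROBLEMS GOVERNED BY PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for boundary tracking problems usually rely on convexity. In this work we drop it. We consider a uniformly parabolic equation with Lipschitz nonlinearities and an arbitrary Lipschitz running cost. The Dirichlet data are a linear combination of finitely many shape functions with rate-constrained coefficients. We show that a global minimum can be found with accuracy $\varepsilon$ by solving the equation $\exp(O(\ln^3(1/\varepsilon)))$ times. This holds for quasilinear equations with measurable coefficients in one space dimension, and for linear autonomous self-adjoint equations in any dimension. For semilinear heat equations with analytic data in dimension $n$ we obtain the exponent $n+2$ in place of $3$. The exponent $3$ is optimal for the heat equation on an interval if the cost is accessible only through its values. Under the exponential time hypothesis it is also optimal for the heat equation in a square with an explicitly given pointwise integrand. For a linear equation in the plane with a measurable time-dependent coefficient, the complexity can be exponential in a power of $1/\varepsilon$.

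*2020 Mathematics Subject Classification.* Primary: 90C60, 49M25; Secondary: 35K59, 41A46, 68Q17.

*Key words and phrases.* Tracking problem, nonlinear heat equation, global optimization, metric entropy, complexity bounds.

## 1. INTRODUCTION

In the heat treatment of materials, a few heaters on the surface of a body have to steer its temperature along a prescribed profile. How much work is needed to find the best heating regime with accuracy $\varepsilon$? Oliveira and Smirnov [15] studied this question, which is close to information-based complexity [19], for boundary data formed by finitely many shape functions with rate-constrained coefficients. For a linear equation and a quadratic functional they reduced the problem to a convex program with $O(1/\varepsilon)$ unknowns and bounded the number of path-following iterations by $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$.

Convexity is generally lost when the conductivity or the heat sources depend on the temperature, or when the functional penalizes an intermediate range of temperatures. The reduction to $O(1/\varepsilon)$ unknowns remains valid, but exhaustive search then takes time exponential in $1/\varepsilon$.

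The closest results known to us are of two kinds. Houska and Chachuat [6] bound the running time of a complete search in a Hilbert space. Their bound is quasi-polynomial when truncating an expansion of the control changes the functional by an exponentially small amount. This is not the case here. Already for the functionals $\int|q-\check q|\,dt$, a list of candidate controls prepared in advance must be an $\varepsilon$-net in a class of Lipschitz functions, and so must be exponentially long [8]. Alla, Falcone and Saluzzi [1, 17] apply dynamic programming to a tree of controls in which close states are merged, and they prove error estimates. The work of such a method depends on how many nodes survive the merging.

We prove that the nonconvex problem has quasi-polynomial complexity for three classes of equations. It suffices to solve the equation $\exp(O(\ln^3(1/\varepsilon)))$ times if it is one-dimensional and uniformly parabolic with Lipschitz nonlinearities, or if it is linear, autonomous and self-adjoint. For semilinear heat equations with analytic data in $\mathbb R^n$ the same holds with the exponent $n+2$. We also prove a matching lower bound for the first two classes, and a matching bound on the running time for the second class under the exponential time hypothesis. Finally, we show that no quasi-polynomial bound holds for nonconvex costs over the whole class of linear equations considered in [15].

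The upper bounds follow from estimates of the entropy of the reachable set. In the linear autonomous case the estimate is a consequence of the known decay of singular values for analytic semigroups [5, 16], and we include a short proof. The nonlinear cases need other tools. In particular, with measurable coefficients one cannot use the analyticity of reachable states [3, 13]. In one dimension we adapt the squeezing argument from the theory of attractors [9, 12]. We iterate it over a nested family of space-time regions that approach the boundary at the current instant, rather than along the time axis. In the analytic case we use the parameter trick of [2, 4]. For the entropy and widths of reachable sets of other systems, see [18, 21].

Section 2 contains the notation and the statement of the problem. Known facts and the search method are collected in Section 3. The results are stated in Section 4, prepared in Section 5, and proved in Section 6. Section 7 gives examples.

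## 2. STATEMENT OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and let $Q_T=\Omega\times(0,T)$. We write $\langle\cdot|\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for those of $L_2(\Omega)$. The spatial gradient of $\theta$ is $\theta_x$, and $\theta(t)=\theta(\cdot,t)$. Solutions are weak solutions from
$$V_2^{1,0}(Q_T)=C([0,T],L_2(\Omega))\cap L_2((0,T),W_2^1(\Omega)).$$
The letter $C$ denotes positive constants that may change from line to line. They may depend on the data of the problem, but not on the accuracy, the control, the current time, or the integer parameter $\ell$ used below.

Let $Q_j\in W_2^1(\Omega)\cap L_\infty(\Omega)$ and $K_j>0$, $j=\overline{1,m}$, and let $q^0\in\mathbb R^m$. Consider the problem

$$J(q)=\int_0^T\Phi(t,\theta(t),q(t))\,dt\to\min,\tag{2.1a}$$
$$\theta_t=\operatorname{div}a(x,t,\theta,\theta_x)+f(x,t,\theta,\theta_x),\tag{2.1b}$$
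$$\theta(x,t)=\sum_{j=1}^mQ_j(x)q_j(t),\quad (x,t)\in\partial\Omega\times[0,T],\tag{2.1c}$$
$$\theta(x,0)=\sum_{j=1}^mQ_j(x)q_j^0,\tag{2.1d}$$
$$q(0)=q^0,\qquad\|\dot q_j\|_{L_\infty(0,T)}\le K_j,\quad j=\overline{1,m}.\tag{2.1e}$$

The functions $a(x,t,u,p)$ and $f(x,t,u,p)$ are measurable in $(x,t)$, uniformly Lipschitz in $(u,p)$, and bounded at $(u,p)=0$. Moreover,
$$\langle a(x,t,u,p)-a(x,t,u,p')\,|\,p-p'\rangle\ge\nu|p-p'|^2,\qquad\nu>0.$$
For $n\ge2$ we consider only $a=D(x,t)p$ with a symmetric matrix $D$.

Let $\mathcal U$ be the set of absolutely continuous controls satisfying (2.1e), and let $\theta^q$ be the solution corresponding to $q\in\mathcal U$. The reachable set is
$$\mathcal R(t)=\{\theta^q(t):q\in\mathcal U\}\subset L_2(\Omega).$$
We denote by $H(\delta)$ the supremum over $t\in[0,T]$ of the logarithm of the least number of sets of diameter at most $\delta$ that cover $\mathcal R(t)$.

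The running cost $\Phi$ is measurable in $t$, the integral (2.1a) is finite, and
$$|\Phi(t,v,y)-\Phi(t,v',y')|\le K_\Phi(\|v-v'\|+|y-y'|).\tag{2.2}$$
Only reachable values of the arguments matter in (2.2). No convexity is assumed. The basic example is $\Phi=\int_\Omega\varphi(x,t,v(x))\,dx$ with $\varphi$ Lipschitz in its last argument. A control $q\in\mathcal U$ is an *$\varepsilon$-solution* if $J(q)\le\inf_{\mathcal U}J+\varepsilon$.

We study three classes of equations.

**(I)** $n=1$, with no further assumptions.

**(II)** $n$ is arbitrary, $a=D(x)p$ and $f=-c(x)u$, where $c\ge0$.

**(III)** $n$ is arbitrary, $a=p$, $f=f(x,u)$, and the data are analytic in the following sense. There is a function $r$ with $r>0$ in $\Omega$, and with $r=0$ and $\nabla r\ne0$ on $\partial\Omega$. The functions $r$ and $Q_j$ are real analytic near $\bar\Omega$. All solutions satisfy $|\theta^q|\le\Theta$, and $f$ is real analytic near $\bar\Omega\times[-\Theta,\Theta]$.

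As in [15], we do not fix a discretization of the equation. Our unit of work is a *trial* of accuracy $\delta$. Given $q\in\mathcal U$ and $t$, a trial returns the state $\theta^q(t)$ and the accumulated cost $\int_0^t\Phi(s,\theta^q(s),q(s))\,ds$, each with an error at most $\delta$. Both quantities depend only on the restriction of $q$ to $[0,t]$.

## 3. BACKGROUND NOTES

### 3.1. Parabolic Equations

For large $\lambda$, the substitution $\theta=\sum Q_jq_j+e^{\lambda t}u$ turns (2.1b)–(2.1d) into an evolution equation with a Lipschitz and strongly monotone operator. This gives the first of the following facts.

**Theorem 3.1** ([20, Theorem 30.A]). *For every $q\in\mathcal U$, problem (2.1b)–(2.1d) has a unique solution.*

**Theorem 3.2** ([10, ch. III, §7]). *Let $w\in V_2^{1,0}(Q_T)$ solve*
$$w_t=\operatorname{div}(Dw_x+bw)+\langle b'|w_x\rangle-cw,$$
*where the coefficients are bounded and measurable and $D$ is uniformly elliptic. If $|w|\le k$ on the parabolic boundary, then $|w|\le Ck$ in $Q_T$. The constant depends only on $\Omega$, $T$, the ellipticity constant and the bounds for the coefficients. If $b=0$ and $c\ge0$, one can take $C=1$.*

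Fix $p_0>n+2$. Let $W$ be the space of complex-valued functions from $W_{p_0}^{2,1}(Q_T)$ that vanish on the parabolic boundary.

**Theorem 3.3** ([10, ch. II, §3, and ch. IV, §9]). *Let $\partial\Omega$ be smooth. Then $W$ is continuously embedded in $C(\bar Q_T)$. For real $c\in L_\infty(Q_T)$, the operator $\partial_t-\Delta+c:W\to L_{p_0}(Q_T)$ is invertible, and the norm of its inverse is bounded in terms of $\Omega$, $T$, $p_0$ and $\|c\|_{L_\infty}$.*

### 3.2. Search Method

Put $\tau=T/N$. Let $\mathcal Z_k$ be the set of controls on $[0,k\tau]$ such that $q(0)=q^0$ and each $\dot q_j$ equals $K_j$ or $-K_j$ on each mesh interval. The method in Table 1 is forward dynamic programming on the tree formed by these controls. Merging close states, and keeping the cheapest of them, are known devices (see [1, 11]).

> **Initialization:** Choose $N$ and $\delta>0$. Set $\mathcal L_0=\mathcal Z_0$.
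>
> **Step $k$** ($k=\overline{1,N}$): Extend each element of $\mathcal L_{k-1}$ to an element of $\mathcal Z_k$ in all $2^m$ ways. For each candidate make a trial of accuracy $\delta$ at time $k\tau$. Scan the candidates in order of increasing computed cost. Add a candidate to $\mathcal L_k$ unless $\mathcal L_k$ already contains a control with the same endpoint $q(k\tau)$ whose computed state is within $3\delta$ of the candidate's.
>
> **Output:** The first element of $\mathcal L_N$.

TABLE 1. Search method

### 3.3. Coverings and Computational Hardness

By comparison of volumes, a subset of $\mathbb R^d$ of diameter at most $R$ can be split into at most
$$(1+4R/\rho)^d\tag{3.1}$$
parts of diameter at most $\rho$.

The *exponential time hypothesis* [7] is an unproved standard assumption of complexity theory. It implies that satisfiability of 3-CNF formulas in $v$ variables cannot be decided in time $2^{o(v)}$. We use it only in Theorem 4.4.

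## 4. MAIN RESULTS

Put $\alpha=3$ in cases (I) and (II), and $\alpha=n+2$ in case (III).

**Theorem 4.1.** *In each of the cases (I)–(III),*
$$H(\delta)\le C\ln^\alpha(1/\delta),\qquad0<\delta\le1/2.$$
*In cases (I) and (II), the constant depends only on $\Omega$, $T$, $m$, $\nu$, $K_j$, and upper bounds for $\|Q_j\|_{L_\infty}$ and for the Lipschitz constants of $a$ and $f$.*

**Theorem 4.2.** *In each of the cases (I)–(III) there is a constant $C_1$ with the following property. For $0<\varepsilon\le1/2$, the search method with $N=\lceil C_1/\varepsilon\rceil$ and $\delta=\varepsilon/(C_1N)$ finds an $\varepsilon$-solution of (2.1a)–(2.1e) after at most*
$$\exp\big(C\ln^\alpha(1/\varepsilon)\big)$$
*trials and comparisons.*

In the lower bounds we take $m=1$, $K_1=T=1$ and $q^0=0$. Consider methods, possibly adaptive and randomized, that know the control system but learn about $\Phi$ only through exact trials. Let $\operatorname{comp}(\varepsilon)$ be the least number of trials with which some method finds an $\varepsilon$-solution, with probability at least $1/2$, for every $\Phi$ with $K_\Phi=1$.

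**Theorem 4.3.** *Let $Q_1\equiv1$.*

*(a) For the equation $\theta_t=\theta_{xx}$ in $(0,\pi)$ and all small $\varepsilon$,*
$$C^{-1}\ln^3(1/\varepsilon)\le\ln\operatorname{comp}(\varepsilon)\le C\ln^3(1/\varepsilon).$$

*(b) There is a measurable function $c(x,t)$ with $1\le c\le3$ such that, for the equation $\theta_t=\Delta\theta-c\theta$ in $(0,\pi)^2$ and all small $\varepsilon$,*
$$\ln\operatorname{comp}(\varepsilon)\ge C^{-1}\varepsilon^{-1/48}.$$

The equation in (a) belongs to both (I) and (II). Part (b) shows that neither the condition $n=1$ in (I) nor the autonomy in (II) can be dropped.

The exponent $3$ persists when the cost is pointwise and completely known. Consider
$$\iint_{Q_T}\varphi(x,t,\theta)\,dx\,dt\to\min,\qquad\theta_t=\Delta\theta,\qquad\Omega=(0,1)^2,\tag{4.1}$$
under conditions (2.1c)–(2.1e). The functions $Q_1$ on $[0,1]^2$ and $\varphi$ on $[0,1]^3\times[-1,1]$ are bounded by $1$ in absolute value and are $1$-Lipschitz in each variable. They are the multilinear interpolants of tables of dyadic rationals on uniform grids. Let $S$ be the length of these tables in bits.

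**Theorem 4.4.** *The optimal value of (4.1) can be computed with accuracy $\varepsilon$ in $S^{O(1)}\exp(O(\ln^3(1/\varepsilon)))$ bit operations. If the exponential time hypothesis holds, no deterministic algorithm does this in $S^{O(1)}\exp(o(\ln^3(1/\varepsilon)))$ operations.*

## 5. AUXILIARY LEMMAS

For $q,\tilde q\in\mathcal U$ put $w=e^{-\lambda_0t}(\theta^q-\theta^{\tilde q})$. Then $w_t=\operatorname{div}F+G$. Here $F$ and $G+\lambda_0w$ are the differences of the values of $a$ and of $f$, respectively, multiplied by $e^{-\lambda_0t}$. By Young's inequality we can fix $\lambda_0>0$ so that
$$|F|+|G|\le C(|w_x|+|w|),\qquad\langle F|w_x\rangle-Gw\ge\frac\nu2(|w_x|^2+w^2).\tag{5.1}$$
Since $w(0)=0$, the equation remains valid when $w$, $F$ and $G$ are extended by zero to $t<0$.

**Lemma 5.1.** *There is a constant $\Lambda$ such that*
$$\|\theta^q-\theta^{\tilde q}\|_{L_\infty(Q_T)}\le\Lambda\max_t|q(t)-\tilde q(t)|.$$
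*Moreover, if $q=\tilde q$ on $[s,T]$, then*
$$\|\theta^q(t)-\theta^{\tilde q}(t)\|\le\Lambda\|\theta^q(s)-\theta^{\tilde q}(s)\|,\qquad t\in[s,T].$$

*Proof.* Writing the differences of $a$ and $f$ through difference quotients, we see that $\theta^q-\theta^{\tilde q}$ solves a linear equation covered by Theorem 3.2. This gives the first inequality. In the second case $w$ has zero boundary values on $[s,T]$. Testing the equation with $w$ and using (5.1), we find that $\|w(t)\|$ does not increase there. □

In particular, $|w|\le C$, and $J$ is Lipschitz in the uniform norm. Since $\mathcal U$ is compact in that norm, the minimum in (2.1a) is attained.

The next lemma is the main step in case (I). Let $\Omega=(0,1)$, $t_0\in(0,T]$, and let $\ell\ge T+1$ be an integer. For $t\le t_0$ put
$$h(t)=\Big(\frac{t_0-t+16^{-\ell}}{\ell}\Big)^{1/2},\qquad y(x,t)=\frac{\min\{x,1-x\}}{h(t)},$$
$$E_j(w)=\Big(\iint_{\{j\le y\le j+1\}}\frac{w^2}{h^2}\,dx\,dt\Big)^{1/2}.$$
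Here and in the proof, all space-time integrals are restricted to $t\le t_0$.

**Lemma 5.2.** *For every integer $j$ with $0\le j\le2\ell$,*
$$\int_{\{x:\,y(x,t_0)\ge j+1\}}w(x,t_0)^2\,dx\le CE_j(w)^2.\tag{5.2}$$
*For $0\le j\le2\ell-2$ there is a linear map $\Pi_j:L_2(Q_{t_0})\to\mathbb R^d$ with $d\le C\ell^2$, independent of $q$ and $\tilde q$, such that*
$$|\Pi_jw|\le CE_j(w),\qquad E_{j+2}(w)\le|\Pi_jw|+\tfrac14E_j(w).\tag{5.3}$$
*The constants do not depend on $j$.*

*Proof.* On $[0,t_0]$ we have $h\le1$, $|y_x|=1/h$ and $y_t=y/(2\ell h^2)$. Put $\zeta=\min\{1,(y-j)_+\}$. This function is Lipschitz and vanishes at $x=0,1$. Its derivatives vanish outside $\{j\le y\le j+1\}$ and satisfy $|\zeta_x|\le1/h$ and $|\zeta_t|\le2/h^2$. Testing the equation with $\zeta^2w$ gives
$$\frac12\|(\zeta w)(t_0)\|^2+\iint\zeta^2(Fw_x-Gw)=\iint(\zeta\zeta_tw^2-2\zeta\zeta_xFw).$$
By (5.1) and Young's inequality,
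$$\|(\zeta w)(t_0)\|^2+\iint\zeta^2(w_x^2+w^2)\le CE_j(w)^2.\tag{5.4}$$
This proves (5.2), and it also gives $\iint((\zeta w)_x)^2\le CE_j(w)^2$.

For fixed $t$, the set $\{j\le y\le j+4\}$ meets each half of $(0,1)$ in an interval of length at most $4h$. If this interval is nonempty, $\zeta w$ vanishes at one of its ends. Friedrichs' inequality therefore yields
$$\iint_{\{j+1\le y\le j+4\}}\frac{w^2}{h^2}\le CE_j(w)^2.\tag{5.5}$$

We now construct a partition depending on a parameter $\gamma\in(0,1/8]$. Until $\gamma$ is fixed, the constants do not depend on it. Put $s_0=t_0$ and $s_{i+1}=s_i-\gamma^2h(s_i)^2$, and stop at the first nonpositive term. Then
$$h(s_{i+1})^2=(1+\gamma^2/\ell)\,h(s_i)^2.$$
Since $h(s_0)^2=16^{-\ell}/\ell$ and $h(s_i)\le1$ while $s_i>0$, there are at most $C\gamma^{-2}\ell^2$ layers $(0,1)\times[s_{i+1},s_i]$. Cut each layer into equal rectangles $Z$ of width between $\gamma h_Z/2$ and $\gamma h_Z$, where $h_Z=h(s_i)$. On $Z$ we have
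$$h_Z\le h\le\Big(1+\frac{\gamma^2}{2\ell}\Big)h_Z.$$

Select the rectangles that meet $\{j+2\le y\le j+3\}$. On such a rectangle, $y$ differs from its value at a point of this set by at most $\gamma+(2\ell+1)\gamma^2/(2\ell)<1$. So the selected rectangles lie in $\{j+1\le y\le j+4\}$. Each layer contains at most $12/\gamma$ of them, and their total number is $d\le C\gamma^{-3}\ell^2$.

Let $w_Z$ be the mean of $w$ over $Z=X\times I$. We claim that
$$\iint_Z(w-w_Z)^2\le C|X|^2\iint_Z(w_x^2+F^2+G^2).\tag{5.6}$$
Let $\phi$ be the tent function on $X$ with integral one, and put $\bar w(t)=\int\phi w\,dx$. Then
$$\|w(t)-\bar w(t)\|_{L_2(X)}\le|X|\,\|w_x(t)\|_{L_2(X)},\qquad\frac{d\bar w}{dt}=\int(\phi G-\phi'F)\,dx.$$
Since $|X|\le1$, the oscillation of $\bar w$ on $I$ is at most
$$C|X|^{-2}|Z|^{1/2}\big(\|F\|_{L_2(Z)}+\|G\|_{L_2(Z)}\big).$$
Also $|Z|\le4|X|^3$. These estimates prove (5.6) with any value of $\bar w$ on $I$ in place of $w_Z$, and the mean $w_Z$ can only decrease the left-hand side.

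Define $\Pi_jw=(|Z|^{1/2}w_Z/h_Z)_Z$, where $Z$ runs over the selected rectangles. The first inequality in (5.3) follows from (5.5). By (5.6), (5.1) and (5.4),
$$E_{j+2}(w)^2\le\sum_Zh_Z^{-2}\iint_Zw^2=|\Pi_jw|^2+\sum_Zh_Z^{-2}\iint_Z(w-w_Z)^2\le|\Pi_jw|^2+C\gamma^2E_j(w)^2.$$
It remains to fix $\gamma$ so that $C\gamma^2\le1/16$. □

The next two lemmas concern case (III). Put
$$X(x)=(|\nabla r|^2+r)I-\nabla r\,\nabla r^{\top}.$$
For $z\in\mathbb R^n$, let $\Psi_z$ be the time-one map of the system $\dot x=X(x)z$. Since $X\nabla r=r\nabla r$, along its trajectories we have
$$\dot r=r\langle\nabla r|z\rangle.\tag{5.7}$$
Hence $\Omega$ and $\partial\Omega$ are invariant, and $\Psi_z$ is a diffeomorphism of $\bar\Omega$. The map $(x,z)\mapsto\Psi_z(x)$ extends holomorphically to a complex neighbourhood of $\bar\Omega\times\{0\}$, and $\Psi_0$ is the identity.

**Lemma 5.3.** *In case (III) there is $\rho>0$ such that, for all $q\in\mathcal U$ and $(x,t)\in\bar Q_T$, the function $z\mapsto\theta^q(\Psi_z(x),t)$ extends holomorphically to the polydisc $\max_i|z_i|<3\rho$ and is bounded there by $C$.*

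*Proof.* Put $g^z=\sum_j(Q_j\circ\Psi_z)q_j$ and $u^0=\theta^q-g^0$. The function $(\partial_t-\Delta)u^0$ is bounded uniformly in $q$. By Theorem 3.3, $\|u^0\|_W\le C$.

Define $\Delta_z$ by $\Delta_z(v\circ\Psi_z)=(\Delta v)\circ\Psi_z$. For small complex $z$, its coefficients are holomorphic functions of $z$ with values in $C(\bar\Omega)$. Consider the map
$$\mathcal F(z,u)=(\partial_t-\Delta_z)(g^z+u)-f(\Psi_z,g^z+u)\in L_{p_0}(Q_T).$$
Since $W\subset C(\bar Q_T)$, it is holomorphic and bounded on a ball in $\mathbb C^n\times W$ centred at $(0,u^0)$. The radius and the bound do not depend on $q$. Moreover, $\mathcal F(0,u^0)=0$, and by Theorem 3.3 the operator
$$\mathcal B=\mathcal F_u(0,u^0)=\partial_t-\Delta-f_u(x,\theta^q)$$
has a uniformly bounded inverse.

Cauchy's estimates bound the first and second derivatives of $\mathcal F$ on a smaller ball. Hence there is $\rho>0$, independent of $q$, such that for $\max_i|z_i|<3\rho$ the map $u\mapsto u-\mathcal B^{-1}\mathcal F(z,u)$ is a contraction, with constant $1/2$, of a fixed small ball around $u^0$. Its iterates starting from $u^0$ are holomorphic in $z$, are real for real $z$, and converge uniformly. The fixed point $u(z)$ inherits the first two properties.

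For real $z$, the function $(g^z+u(z))\circ\Psi_z^{-1}$ solves (2.1b)–(2.1d), so it equals $\theta^q$ by Theorem 3.1. Thus $(g^z+u(z))(x,t)$ is the required extension. □

**Lemma 5.4.** *The set $\{x\in\Omega:r(x)\ge9^{-\ell}\}$ is covered by at most $C\ell$ sets of the form $\mathcal P(x)=\{\Psi_z(x):z\in[-\rho,\rho]^n\}$, $x\in\Omega$.*

*Proof.* Near a point $x_*\in\partial\Omega$, complete $r$ to smooth coordinates $(\xi,r)$ with $\xi\in\mathbb R^{n-1}$. The map
$$z\mapsto\Big(\xi(\Psi_z(x))-\xi(x),\ \int_0^1\langle\nabla r(\Psi_{sz}(x))|z\rangle\,ds\Big)$$
depends smoothly on $x$ up to the boundary. For $x\in\Omega$, its last component equals $\ln r(\Psi_z(x))-\ln r(x)$, by (5.7).

At $x=x_*$, $z=0$, its derivative is $z\mapsto(\xi'Xz,\langle\nabla r|z\rangle)$. A vector $z$ in the kernel is tangent to $\partial\Omega$, so $Xz=|\nabla r|^2z$. Then $\xi'z=0$, and hence $z=0$. By the inverse function theorem with a parameter, for all $x\in\Omega$ near $x_*$ the set $\mathcal P(x)$ contains a ball of fixed radius around $x$ in the coordinates $(\xi,\ln r)$. So $C\ell$ such sets cover the part of a fixed neighbourhood of $x_*$ where $r\ge9^{-\ell}$.

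Finitely many of these neighbourhoods cover $\partial\Omega$. The rest of $\Omega$ is compact. There $X$ is invertible, so $\mathcal P(x)$ is a neighbourhood of $x$, and a fixed finite number of sets suffices. □

For the lower bounds we use exponentials with nearly geometric exponents, in the spirit of Newman [14]. For a large integer $\ell$ put $d=\ell^2$ and $t_*=4^{-\ell}$. Let $k_i$ be the least odd integer not smaller than $4^\ell e^{i/\ell}$, and put $\lambda_i=k_i^2$, $i=\overline{1,d}$.

**Lemma 5.5.** *There is an absolute integer constant $C_0$ such that the following holds for all large $\ell$, with $\sigma=2^{-C_0\ell}$. For every $z\in[0,1]^d$ there is a Lipschitz function $\psi$ on $\mathbb R$, supported in $[\sigma,t_*]$, such that $|\psi|\le1/\sigma$, $|\dot\psi|\le1/\sigma$, and*
$$\int e^{-\lambda_is}\psi(s)\,ds=z_i,\qquad i=\overline{1,d}.$$

*Proof.* For large $\ell$ we have $16^\ell\le\lambda_i\le e^{C\ell}$ and $\lambda_{i+1}\ge e^{1/\ell}\lambda_i$. The Gram matrix of the functions $e^{-\lambda_is}$ in $L_2(0,\infty)$ is $\Gamma=(1/(\lambda_i+\lambda_j))$. By Cauchy's determinant formula,
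$$(\Gamma^{-1})_{ii}=2\lambda_i\prod_{j\ne i}\Big(\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Big)^2\le2\lambda_i\prod_{k\ge1}\coth^4\frac k{2\ell}\le2\lambda_i\exp\Big(8\ell\int_0^\infty\ln\coth s\,ds\Big).$$
The integral converges, so $\|\Gamma^{-1}\|\le\operatorname{tr}\Gamma^{-1}\le e^{C\ell}$.

Let $\chi$ be the continuous piecewise linear function that equals one on $[2\sigma_0,t_*/2]$ and zero outside $[\sigma_0,t_*]$. Put $\tilde\Gamma_{ij}=\int\chi e^{-(\lambda_i+\lambda_j)s}ds$. The entries of $\Gamma-\tilde\Gamma$ lie between $0$ and $2\sigma_0+e^{-4^\ell}$. Taking $\sigma_0=e^{-C'\ell}$ with a large constant $C'$, we get $\|\tilde\Gamma^{-1}\|\le2\|\Gamma^{-1}\|$. The function
$$\psi(s)=\chi(s)\sum_j(\tilde\Gamma^{-1}z)_je^{-\lambda_js}$$
has the required moments and satisfies $|\psi|+|\dot\psi|\le e^{C\ell}$. It remains to take $C_0$ large. □

**Lemma 5.6.** *Consider the equation $\theta_t=\Delta\theta-c\theta$ with $0\le c\le3$, $m=1$, $Q_1\equiv1$, $K_1=T=1$ and $q^0=0$. Suppose that for some $t_0\le1/2$ and $0<\rho\le1$, the set $\mathcal R(t_0)$ contains $\mathcal N$ points at mutual distances at least $4\rho$. Then $\operatorname{comp}(\varepsilon)\ge\mathcal N/2-1$ for $\varepsilon\le\rho^3/C$.*

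*Proof.* By Theorem 3.2, $|\theta|\le1$. The function $u=\theta-q$ has zero initial and boundary data, and $|u_t-\Delta u|\le4$. The standard estimate $\|u_t\|_{L_2(Q_T)}\le\|u_t-\Delta u\|_{L_2(Q_T)}$ gives
$$\|\theta(t)-\theta(t')\|\le C_2|t-t'|^{1/2},\qquad C_2\ge1.$$
So on the interval $I=[t_0,t_0+\rho^2/(4C_2^2)]$, every trajectory moves by at most $\rho/2$.

Let $v_1,\dots,v_{\mathcal N}$ be the given points. Put $\Phi_i(t,v)=-(\rho-\|v-v_i\|)_+$ for $t\in I$, and $\Phi_i=0$ for other $t$. The optimal value for $\Phi_i$ is at most $-\rho^3/(8C_2^2)$.

Say that $q$ *detects* $i$ if $\|\theta^q(t_0)-v_i\|<2\rho$. A control detects at most one index. If it does not detect $i$, then $\Phi_i$ vanishes along its trajectory. Hence, for $\varepsilon<\rho^3/(8C_2^2)$, every $\varepsilon$-solution for $\Phi_i$ detects $i$.

Take a method that makes at most $M$ trials, fix its random choices, and run it with $\Phi=0$. Its trials and its output detect at most $M+1$ indices. For every other $i$, the run with $\Phi_i$ is the same and fails. The probability of success, averaged over $i$, is therefore at most $(M+1)/\mathcal N$. □

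## 6. PROOF OF THE MAIN RESULTS

*Proof of Theorem 4.1.* Fix $t_0\in(0,T]$. It suffices to split $\mathcal R(t_0)$, for every large $\ell$, into at most $\exp(C\ell^\alpha)$ parts of diameter at most $C\ell2^{-\ell}$.

*Case (I).* After rescaling, $\Omega=(0,1)$. Call a set of controls $(j,\rho)$-small if $E_j(w)\le\rho$ for every pair of its elements. Since $|w|\le C$,
$$E_0(w)^2\le C\int_0^{t_0}\frac{dt}{h(t)}\le C\sqrt\ell.$$
So $\mathcal U$ is $(0,C\ell^{1/4})$-small.

Suppose that a set is $(j,\rho)$-small, with $j\le2\ell-2$. By (5.3), its image under $q\mapsto\Pi_j(e^{-\lambda_0t}\theta^q)$ has diameter at most $C\rho$. By (3.1), the image splits into at most $\exp(C\ell^2)$ parts of diameter at most $\rho/4$. By (5.3) and the linearity of $\Pi_j$, the corresponding subsets of controls are $(j+2,\rho/2)$-small.

After $\ell$ such steps, $\mathcal U$ is split into at most $\exp(C\ell^3)$ sets that are $(2\ell,C\ell^{1/4}2^{-\ell})$-small. For two controls in the same set, (5.2) and the bound $|w|\le C$ give
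$$\|w(t_0)\|^2\le C\sqrt\ell\,4^{-\ell}+C(2\ell+1)h(t_0)\le C\sqrt\ell\,4^{-\ell}.$$

*Case (II).* Let $A$ be the nonnegative self-adjoint operator $-\operatorname{div}(D\nabla\cdot)+c$ with zero Dirichlet data. Let $\tilde Q_j$ be the stationary solution of (2.1b) with the boundary values of $Q_j$. By the elliptic maximum principle, $|\tilde Q_j|\le\|Q_j\|_{L_\infty}$. Duhamel's formula gives
$$\theta^q(t_0)=v_0+\sum_j\tilde Q_jq_j(t_0)-\sum_j\int_0^{t_0}e^{-sA}\tilde Q_j\,\dot q_j(t_0-s)\,ds,$$
where $v_0$ does not depend on $q$. Put $R=T\sum_jK_j\|\tilde Q_j\|$. The diameter of $\mathcal R(t_0)$ is at most $4R$.

For $s\in[b/2,b]$ and $\lambda\ge0$,
$$e^{-s\lambda}=\sum_{k\ge0}\Big(1-\frac sb\Big)^k\frac{(b\lambda)^k}{k!}e^{-b\lambda},$$
and the terms with $k\ge\ell$ sum to at most $2^{-\ell}$. Use this expansion with $b=2^{-i}t_0$, $i=\overline{0,\ell-1}$, and discard the integral over $s<2^{-\ell}t_0$. By the spectral theorem, $\mathcal R(t_0)-v_0$ lies within $2^{1-\ell}R$ of the span of the vectors $\tilde Q_j$ and $A^ke^{-bA}\tilde Q_j$, $k<\ell$. This span has dimension at most $m(\ell^2+1)$. Projecting onto it and applying (3.1), we obtain at most $(1+2^{\ell+4})^{m(\ell^2+1)}$ parts of diameter at most $5\cdot2^{-\ell}R$.

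*Case (III).* Fix one of the sets $\mathcal P(x)$ from Lemma 5.4. By Lemma 5.3,
$$\theta^q(\Psi_z(x),t_0)=\sum_\beta b_\beta(q)\,(z/\rho)^\beta,\qquad|b_\beta(q)|\le C3^{-|\beta|}.$$
On $[-\rho,\rho]^n$, the terms with $\max_i\beta_i\ge\ell$ contribute at most $C3^{-\ell}$. Round each of the other $\ell^n$ coefficients to a multiple of $3^{-\ell}\ell^{-n}$. There are at most $\exp(C\ell^{n+1})$ possible results.

Doing this for all $C\ell$ sets splits $\mathcal U$ into at most $\exp(C\ell^{n+2})$ classes. Two states from the same class differ by at most $C3^{-\ell}$ on $\{r\ge9^{-\ell}\}$. The rest of $\Omega$ has volume at most $C9^{-\ell}$, and the states are bounded by $\Theta$. So their distance in $L_2(\Omega)$ is at most $C3^{-\ell}$. □

*Proof of Theorem 4.2.* Let $\hat q$ be optimal. Construct $q^{(0)}\in\mathcal Z_N$ as follows. On each mesh interval, take the slope $K_j$ if $q_j^{(0)}\le\hat q_j$ at the left endpoint, and the slope $-K_j$ otherwise. By induction, $|q_j^{(0)}-\hat q_j|\le2K_j\tau$ on $[0,T]$. Lemma 5.1 and (2.2) give $J(q^{(0)})\le J(\hat q)+C/N$.

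Suppose that $q^{(k-1)}\in\mathcal Z_N$ and that its restriction to $[0,(k-1)\tau]$ belongs to $\mathcal L_{k-1}$. Its restriction to $[0,k\tau]$ is then a candidate at step $k$. So $\mathcal L_k$ contains a control, possibly this candidate itself, with the same endpoint, with no greater computed cost, and with computed state within $3\delta$. Its true accumulated cost exceeds that of the candidate by at most $2\delta$, and the true states differ by at most $5\delta$.

Continue this control by $q^{(k-1)}$ on $[k\tau,T]$, and call the result $q^{(k)}$. By Lemma 5.1,
$$J(q^{(k)})\le J(q^{(k-1)})+(2+5K_\Phi\Lambda T)\delta.$$
The output $\bar q$ has the least computed cost in $\mathcal L_N$. Therefore
$$J(\bar q)\le J(q^{(N)})+2\delta\le J(\hat q)+C/N+CN\delta\le J(\hat q)+\varepsilon,$$
provided that $C_1$ is large.

Two elements of $\mathcal L_k$ with the same endpoint have true states at distance greater than $\delta$. There are at most $(k+1)^m$ endpoints, so $\mathcal L_k$ has at most $(k+1)^me^{H(\delta)}$ elements. Thus the number of trials is at most $N(2N)^me^{H(\delta)}$, and the number of comparisons is at most a constant times its square. Since $\delta\ge\varepsilon^2/C$, Theorem 4.1 completes the proof. □

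*Proof of Theorem 4.3.* (a) The upper bound is Theorem 4.2. For the lower bound, take $z\in[0,1]^d$ with coordinates in $2^{-\ell}\mathbb Z$, and let $\psi$ be given by Lemma 5.5. The control $q(t)=\sigma\psi(t_*-t)$ is admissible. Since $k_i$ is odd, integration by parts gives
$$\int_0^\pi\theta^q(x,t_*)\sin k_ix\,dx=2k_i\int_0^{t_*}e^{-\lambda_is}q(t_*-s)\,ds=2k_i\sigma z_i.$$
So $\mathcal R(t_*)$ contains at least $2^{\ell d}=2^{\ell^3}$ points at mutual distances at least $\sigma2^{-\ell}$. By Lemma 5.6, $\operatorname{comp}(\varepsilon)\ge2^{\ell^3-1}-1$ whenever $\varepsilon\le2^{-C\ell}$. Take the largest such $\ell$.

(b) For each $M=4,8,16,\dots$, divide the interval $[M^{-1},M^{-1}+M^{-2}]$ into equal parts $I_1,\dots,I_M$. The intervals for different $M$ are disjoint. Put $\xi=M^{-5}$ and
$$\tilde c(x,t)=1+\sin2kx_2\quad\text{for }t\in I_k,\ x_1<\xi.$$
Put $\tilde c=0$ elsewhere, and let $c=1+\tilde c$.

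Fix $M$ and let $t_0=M^{-1}+M^{-2}$. For $b\in\{0,1\}^M$ consider the admissible control
$$q(t)=\sum_kb_k\operatorname{dist}(t,\mathbb R\setminus I_k).$$
The solution vanishes for $t\le M^{-1}$. As in Lemma 5.6, the function $u=\theta-q$ satisfies $|u_t-\Delta u|\le4$. Comparison gives $|u|\le2x_1(\pi-x_1)$.

The Dirichlet eigenfunctions $e_k=\sin x_1\sin2kx_2$ have zero mean, so $\langle\theta,e_k\rangle=\langle u,e_k\rangle$. Consequently,
$$\frac d{dt}\langle\theta,e_k\rangle=-(2+4k^2)\langle\theta,e_k\rangle-q\langle\tilde c,e_k\rangle-\langle\tilde cu,e_k\rangle.$$
On $I_i$, the product $\langle\tilde c,e_k\rangle$ equals $\frac\pi2(1-\cos\xi)$ if $i=k$, and zero otherwise. Also $|\langle\tilde cu,e_k\rangle|\le C\xi^3$. For $k\le M$ we have $(2+4k^2)M^{-2}\le5$, and the $k$-th tent has integral $M^{-6}/4$. Therefore
$$|\langle\theta(t_0),e_k\rangle+b_k\beta_k|\le C\xi^3M^{-2}=CM^{-17},$$
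where $\beta_k\ge\xi^2M^{-6}/C=M^{-16}/C$ does not depend on $b$.

For large $M$ we obtain $2^M$ states at mutual distances at least $M^{-16}/C$. By Lemma 5.6, $\operatorname{comp}(\varepsilon)\ge2^{M-1}-1$ whenever $\varepsilon\le M^{-48}/C$. Take the largest such $M$. □

*Proof of Theorem 4.4.* Problem (4.1) belongs to class (II), and the constants in Theorem 4.2 are uniform over all inputs. For the upper bound it remains to implement a trial.

Let $e_k$ be the normalized Dirichlet eigenfunctions of the square, with eigenvalues $\mu_k$. By Duhamel's formula, the coefficients of $u=\theta-Q_1q$ satisfy
$$|u_k(t)|\le\mu_k^{-1}\big(|\langle\nabla Q_1,\nabla e_k\rangle|+|\langle Q_1,e_k\rangle|\big).$$
Bessel's inequality gives $\sum\mu_ku_k(t)^2\le C$. So $O(\delta^{-2})$ terms of the sine series give accuracy $\delta$. The coefficients and the cost are then integrals, in dimension at most three, of explicit piecewise Lipschitz functions. A trial therefore takes $(S/\varepsilon)^{O(1)}$ bit operations, and so does a comparison.

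For the lower bound, take a 3-CNF formula with at most $\ell^3$ variables and no repeated clauses, where $\ell$ is large. We use the notation of Lemma 5.5 and write $(x,y)$ for a point of the square. The parameters $\kappa$ and $\varrho$ below have the form $2^{-C\ell}$ with absolute integer constants $C$.

*Step 1: linear forms.* Put $B=2^\ell$. Divide the variables into $d=\ell^2$ blocks of $\ell$ bits, and encode an assignment by a vector $z\in\{0,\dots,B-1\}^d$. We introduce linear forms and sets of allowed values:

- For each block $i$, take the form $z_i$ with allowed values $0,\dots,B-1$.
- For each clause whose literals lie in blocks $i_1,i_2,i_3$, take the form $z_{i_1}+Bz_{i_2}+B^2z_{i_3}$. Its allowed values are the numbers in $\{0,\dots,B^3-1\}$ for which at least one of the three base-$B$ digits makes the corresponding literal true.

Denote the forms by $L_j(z)=\sum_i\beta_{ji}z_i$ and the allowed sets by $S_j$, $j=\overline{1,M}$. Then $M\le9\ell^9$, the $\beta_{ji}$ are nonnegative integers, and $\sum_i\beta_{ji}\le2B^2$.

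If the formula is satisfiable, some $z\in[0,B]^d$ has $L_j(z)\in S_j$ for all $j$. If it is not, then
$$\max_j\operatorname{dist}(L_j(z),S_j)\ge B^{-3}\qquad\text{for all }z\in\mathbb R^d.\tag{6.1}$$
Indeed, if (6.1) fails for some $z$, the nearest integer vector $\bar z$ satisfies $\operatorname{dist}(L_j(\bar z),S_j)<2/B+B^{-3}<1$ for all $j$. It then encodes a satisfying assignment.

*Step 2: the shape function.* Divide $[1/3,2/3]$ into $M$ equal intervals with centres $y_j$. Let $\chi_j$ be the continuous piecewise linear function that equals one on the middle half of the $j$-th interval and zero outside that interval. Put
$$P(y)=\kappa\sum_j\chi_j(y)\sum_i\beta_{ji}\cos k_i(y-y_j),\qquad Q_1(x,y)=(1-x)P(y),$$
where $2B^2(12M+k_d)\kappa\le1/2$. Then $|P|\le1/2$ and $|P'|\le1/2$.

In the half-plane $x>0$, the solution with boundary data $P(y)q(t)$ and zero initial data is
$$\bar\theta(x,y,t)=\int_0^tg(x,s)\,(e^{s\partial_y^2}P)(y)\,q(t-s)\,ds,\qquad g(x,s)=\frac{xe^{-x^2/(4s)}}{\sqrt{4\pi s^3}}.$$
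Here $\int_0^\infty g\,ds=1$. For $t\le t_*$, the Gaussian tail estimate gives $|\bar\theta|\le e^{-4^\ell/36}$ on the other three sides of the square. By the maximum principle, the same bound holds for $|\theta^q-\bar\theta|$ in the whole square.

For $|y-y_j|\le1/(12M)$, the function $P$ coincides with $\kappa\sum_i\beta_{ji}\cos k_i(y-y_j)$. Hence, for $s\le t_*$,
$$\Big|(e^{s\partial_y^2}P)(y_j)-\kappa\sum_i\beta_{ji}e^{-\lambda_is}\Big|\le\exp\Big(-\frac{4^\ell}{576M^2}\Big).$$
Put $\omega=\kappa\sigma^2/B$, $p_j=(\sigma,y_j,t_*)$, and
$$z_i(q)=\frac B{\sigma^2}\int_0^{t_*}e^{-\lambda_is}g(\sigma,s)\,q(t_*-s)\,ds.$$
For large $\ell$, the preceding estimates give
$$|\theta^q(p_j)-\omega L_j(z(q))|\le e^{-2^\ell}\qquad\text{for all }q\in\mathcal U\text{ and all }j.\tag{6.2}$$

Every point $z\in[0,B]^d$ equals $z(q)$ for some $q\in\mathcal U$. To see this, apply Lemma 5.5 to $z/B$ and put $q(t_*-s)=\sigma^2\psi(s)/g(\sigma,s)$ for $s\in[\sigma,t_*]$, with $q=0$ elsewhere. For large $\ell$, the function $1/g(\sigma,\cdot)$ and its derivative are bounded by $1/(2\sigma)$ on $[\sigma,t_*]$. So $|\dot q|\le1$, and $q(0)=0$.

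*Step 3: the integrand.* Put $\eta=\omega B^{-3}$. Since $|\theta^q|\le1$, interior estimates for the heat equation bound its first derivatives by $C\sigma^{-2}$ on the cubes $|p-p_j|_\infty\le\sigma/2$. By (6.2), we can choose $\varrho\le\sigma/2$ so that the cubes $|p-p_j|_\infty\le\varrho$ are disjoint and, on the $j$-th cube,
$$|\theta^q-\omega L_j(z(q))|\le\frac\eta{8M}\qquad\text{for all }q\in\mathcal U.$$
For $p=(x,y,t)$ define
$$\varphi(p,u)=\frac12\sum_j(\varrho-|p-p_j|_\infty)_+\min\{1,\operatorname{dist}(u,\omega S_j)\}.$$
Each weight $\frac12(\varrho-|p-p_j|_\infty)_+$ has integral $\varrho^4$. Put $\varepsilon=\varrho^4\eta/8$. If the formula is satisfiable, then $\min J\le\varepsilon$. If it is not, (6.1) gives $\min J\ge7\varepsilon$.

The functions $Q_1$ and $\varphi$ are $\frac12$-Lipschitz in each variable. Tabulate them with mesh $\varepsilon/16$ and with rounding errors of at most a quarter of the mesh. The interpolants are admissible data for (4.1). By the maximum principle, this replacement changes every value of $J$ by at most $\varepsilon$. The new optimal value is thus at most $2\varepsilon$ in the satisfiable case and at least $6\varepsilon$ in the other. An approximation with accuracy $\varepsilon$ decides satisfiability.

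We have $\varepsilon=2^{-\Theta(\ell)}$, and the tables are computed in time $2^{O(\ell)}$. For a formula with $v$ variables take $\ell=\lceil v^{1/3}\rceil$. An algorithm with running time $S^{O(1)}\exp(o(\ln^3(1/\varepsilon)))$ would then decide satisfiability in time $2^{o(v)}$. □

## 7. TRACKING PROBLEM. EXAMPLES

In the tracking problem, $\Phi(t,v)=\|v-\check\theta(t)\|^2$ with $\check\theta\in L_\infty(Q_T)$. The reachable states are bounded in $L_2(\Omega)$ by Lemma 5.1, so (2.2) holds.

**Example 7.1.** Consider a rod whose conductivity $k>0$ is a smooth function of the temperature:
$$\theta_t=(k(\theta)\theta_x)_x,\qquad\theta(0,t)=\theta(1,t)=q(t),\qquad\theta(x,0)=q^0,\qquad|\dot q|\le K.$$
Put $\Theta=|q^0|+KT$, and let $0<k_-\le k\le k_+$ on $[-\Theta,\Theta]$. For smooth $q$ that is constant near $t=0$, the solution is classical [10, ch. V] and $|\theta|\le\Theta$. The function $U=\int_0^\theta k(s)\,ds$ satisfies $U_t=k(\theta)U_{xx}$, and comparison gives
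$$|U(x,t)-U(0,t)|\le\frac{k_+K}{2k_-}\,x(1-x).$$
This bounds $U_x$ at the ends of the rod. The maximum principle for $U_x$ then gives $|\theta_x|\le P:=k_+K/(2k_-^2)$.

We may therefore replace the flux by $a=k(\bar u)\bar p+k_-(p-\bar p)$, where the bars denote truncation to $[-\Theta,\Theta]$ and $[-P,P]$. This flux belongs to class (I). By Lemma 5.1 and approximation, the truncation is inactive for every $q\in\mathcal U$. So a global $\varepsilon$-solution of the tracking problem is found in $\exp(O(\ln^3(1/\varepsilon)))$ trials.

**Example 7.2.** Consider the Allen–Cahn equation $\theta_t=\Delta\theta+\theta-\theta^3$ in a ball of $\mathbb R^n$, with polynomial shape functions. Let $\Theta\ge1$ be a bound for $|\sum Q_jq_j|$ over all admissible controls. By comparison, $|\theta|\le\Theta$, so the nonlinearity can be truncated outside $[-\Theta-1,\Theta+1]$. The equation then belongs to class (III), and $\exp(O(\ln^{n+2}(1/\varepsilon)))$ trials suffice.

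Our lower bounds use nonconvex costs. They do not exclude faster methods for the quadratic functional in these two examples. We also do not know whether the exponent $n+2$ in case (III) is optimal for $n\ge2$.
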